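\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Computational Limits of\\ Adversarial Single-Class Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In single-class classification a learner sees a sample from a target distribution, and must accept most of
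that distribution while accepting as little volume as possible. We ask whether a polynomial-time learner, free
to output a classifier of any form, can compete with the best ellipsoid. We prove that it cannot, assuming the
hardness of learning with errors (LWE) and the sub-exponential circular security of lattice-based fully
homomorphic encryption. For each such learner there is a target in $\R^d$ with mass $1-o(1)$ in one ellipsoid,
on which the learner either accepts less than an inverse-polynomial fraction of the target, or accepts
$2^{d^{\varepsilon}}$ times the volume of that ellipsoid. If LWE is hard at a larger modulus, the loss is
super-polynomial even in the $d$-th root of the volume, and the result holds for every affine-invariant family
of convex bodies. In the corresponding adversarial game an ellipsoid stops almost every intruder, yet no
efficient strategy noticeably improves on a biased coin. For statistical query learners we prove,
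unconditionally, that no finite approximation factor is achievable.
\end{abstract}

\section{Introduction}

A single-class classifier is trained on legitimate examples only, and must later turn away observations that
come from elsewhere. El-Yaniv and Nisenson (2010) study this problem, \emph{single-class classification (SCC)},
as a game between the learner and an adversary who chooses the intruder's distribution. They show that against
a sufficiently rich adversary the best deterministic strategy is to accept a set of minimum volume. They also
give a consistent algorithm for finding such a set, by reduction to two-class classification. Their guarantee is
asymptotic and the dimension $d$ is held fixed. It does not say what can be achieved with time and sample size
polynomial in $d$.

With a polynomial sample and an arbitrary target, the learner can only hope to compete with a restricted family
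of sets. The classical family is that of ellipsoids (Rousseeuw, 1985). Statistically it poses no difficulty,
since $O(d^2)$ examples suffice. Computing the best ellipsoid is NP-hard, but this does not settle the matter,
because an authentication system has no reason to insist that its acceptance region be an ellipsoid. The freedom
is real: Gao, Shan, Srinivas and Vijayaraghavan (2025a) compete with the best \emph{ball} to within a factor that
is NP-hard to achieve by balls. For ellipsoids, their guarantee (2025b) deteriorates with the condition number,
and their hardness results apply to algorithms that must output an ellipsoid. This leaves the basic question:
\emph{can any efficient learner, with any kind of classifier, compete with the best ellipsoid?}

We answer in the negative. We construct a random target $P$ together with an attacking distribution $Q$ that has
bounded density. A single ellipsoid contains $1-o(1)$ of the target, and its volume is exponentially smaller than
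that of any set on which $Q$ has noticeable mass. Nevertheless, every classifier that is efficiently learned from
$P$ accepts $P$ and $Q$ at almost the same rate (Theorem~\ref{thm:main}). The learner therefore loses an
exponential factor in volume even if it is allowed to reject $99\%$ of the legitimate users. The theorem uses two
cryptographic assumptions: LWE, and the circular security on which lattice-based fully homomorphic encryption
relies. With LWE at a larger modulus, the loss exceeds $d^{Ad}$ for every constant $A$. The same then holds
against parallelepipeds, simplices and every other affine-invariant family of convex bodies
(Corollary~\ref{cor:volume}).

We also prove an unconditional result for statistical query learners (Theorem~\ref{thm:sq}). There the target has
mass $1-o(1)$ on a hyperplane, and a learner with $d^{\log^{1-o(1)}d}$ queries still cannot find a region of
small volume.

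The constructions and the proof of the main theorem appear in the body of the paper. The proofs of two technical
lemmas are in the appendices.

\section{Problem Formulation}
\label{sec:formulation}

We use the game of El-Yaniv and Nisenson (2010). The learner receives independent examples from a \emph{target
distribution} $P$ on $\R^d$ and selects a measurable \emph{rejection function} $r:\R^d\to[0,1]$. Its rejection
rate under a distribution $D$ is $\rho(r,D)=\E_D\,r$. The function is \emph{$\delta$-valid} if
$\rho(r,P)\le\delta$, and \emph{hard} if it takes only the values $0$ and $1$. The adversary selects an
\emph{attacking distribution} $Q$ and passes with probability $1-\rho(r,Q)$, the type II error. The constant
function $r\equiv\delta$, a biased coin, is valid and has type II error $1-\delta$.

Let $\lambda$ be Lebesgue measure. For $V>0$, our adversary's strategy space $\cQ_V$ consists of all
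distributions with density at most $1/V$. Define the \emph{accepted volume} by $\vol(r)=\int(1-r)\,d\lambda$.
Then
\begin{equation}
\label{eq:volume}
1-\rho(r,Q)\le \vol(r)/V\qquad\text{for all }Q\in\cQ_V .
\end{equation}
Against a hard $r$, the adversary's best response passes with probability exactly $\min\{1,\vol(r)/V\}$. Playing
the hard game well therefore amounts to finding a valid region of small volume.

\begin{definition}[Efficient Learner]
An \emph{efficient learner} is a randomized algorithm, or circuit family, that runs in time $d^{O(1)}$, draws
examples from $P$ and outputs a randomized circuit. The rejection function $r(x)$ is the probability that this
circuit rejects $x$. The learner and the circuit access a real coordinate through its integer part and as many
binary digits of its fractional part as their size allows.
\end{definition}

No restriction is placed on the shape of the acceptance region. Kernel machines, neural networks and thresholded
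density estimates are all covered, provided that they are trained and evaluated in polynomial time.

\begin{remark}[The Unbounded Learner]
\label{rem:erm}
Fix $\delta\in(0,1)$ and suppose that an ellipsoid $E$ has $P(E)\ge1-\delta/4$. Ellipsoids have VC dimension
$O(d^2)$. Hence, with $O(d^2/\delta^2)$ examples, the smallest ellipsoid containing a $1-\delta/2$ fraction of the
sample is, with high probability, a $\delta$-valid acceptance region of volume at most $\lambda(E)$ (Scott and
Nowak, 2006). The obstacles that we exhibit are purely computational.
\end{remark}

The \emph{condition number} of an ellipsoid is the ratio of its longest axis to its shortest. We write $\log$ for
the base-two logarithm and $|\cdot|$ for the Euclidean norm. Inner products are over the reals unless a modulus
is shown. A quantity is \emph{negligible} if it is $d^{-\omega(1)}$. Two random objects are
\emph{indistinguishable} if polynomial-size circuits tell them apart with only negligible advantage. All estimates
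are for sufficiently large $d$.

\section{Related Work}

The statistical theory of minimum volume sets is well developed; see Scott and Nowak (2006) and the references
there. Steinwart, Hush and Scovel (2005) and El-Yaniv and Nisenson (2010) reduce the problem to two-class
classification against a synthetic second class. The kernel methods of Sch\"olkopf et al.\ (2001) and Tax and Duin
(2004) are efficient, but come with no distribution-free guarantee on volume.

The closest works to ours are the two papers of Gao et al. The first (2025a) finds, in polynomial time, an
ellipsoid whose volume is within $\exp(\tilde O(\sqrt d))$ of the best ball. It also shows that a factor
$\exp(d^{1-\varepsilon})$ is NP-hard to achieve with a ball. The second (2025b) competes with ellipsoids of
condition number $\beta$ and mass $1-\alpha$. For $\gamma\in(0,1)$ it covers mass $1-O(\alpha/\gamma)$ and loses a
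factor $(4\beta)^{O(\gamma d)}$. It also gives hardness results for finding an \emph{ellipsoid}: NP-hardness of any
approximation when $\beta$ is unbounded, and, following Hardt and Moitra (2013), hardness under the small-set
expansion hypothesis with a small slack in coverage. Those instances are finite point sets. They say nothing
about an unrestricted learner, which can accept just the given points at no cost in volume.

Representation-independent hardness from cryptography goes back to Kearns and Valiant (1994). For two-class
learning of halfspaces with few errors, such results were obtained by Daniely (2016), Diakonikolas, Kane,
Manurangsi and Ren (2022) and Tiegel (2023). Diakonikolas and Kane (2022) gave a statistical query bound. These
proofs replace an example by the vector of its low-degree monomials, and we borrow this step. In particular,
Lemma~\ref{lem:linear} adapts the interpolation on a window of width about $\sqrt k$ used by Daniely (2016) and by
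Alman and Williams (2015). However, vectors of monomials lie on a known set of volume zero, so these instances are
trivial for SCC. Our task is to fill out the volume without destroying the hidden linear relation.

Distributions that look smooth but lie near a secret family of parallel hyperplanes appear in Ajtai and Dwork
(1997), Diakonikolas, Kane and Stewart (2017) and Bruna, Regev, Song and Tang (2021). There each hyperplane carries
a vanishing fraction of the mass, whereas we need one hyperplane to carry nearly all of it. In cryptographic terms,
our target has a large gap between entropy and pseudoentropy (H{\aa}stad, Impagliazzo, Levin and Luby, 1999). Any
pseudorandom generator gives such a gap; the point here is that an ellipsoid witnesses it.

Fully homomorphic encryption, and the assumption that it stays secure when the key encrypts itself, are due to
Gentry (2009). Barak, Haitner, Hofheinz and Ishai (2010) use the encrypted key to produce encryptions of arbitrary
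functions of the key, as we do. Brakerski, D\"ottling, Garg and Malavolta (2020) combine nearly linear decryption,
a key cycle and homomorphically computed hints, for the different purpose of obfuscation.

\section{An Informal Look -- a Bookkeeping Analogy}
\label{sec:informal}

Think of a point as a ledger of $d$ amounts, each made of dollars (its integer part) and cents (its fractional
part). Legitimate ledgers should satisfy a secret linear balance equation to $L$ binary digits. This confines them
to a slab of width about $2^{-L}$. At the same time the cents should look completely random, so that the learner
cannot save any volume by inspecting them.

It is easy to make the \emph{cents} balance. Let $x\in\R^n$ be the first $n$ amounts, and let $R$ be a secret
$N\times n$ integer matrix. Let the cents $g\in[0,1)^N$ of another $N$ amounts be those of $Rx$, up to an error of
about $2^{-L}$. Under LWE, $g$ looks uniform. For any integer vector $w$, the number $\ip{w}{Rx-g}$ is then almost
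exactly an integer $M$, which we call the \emph{carry}. The carry varies from ledger to ledger, and so the data lie
near many parallel hyperplanes.

We must cancel the carry using the \emph{dollars} $\Phi\in\Z^N$ of these $N$ amounts. If $\ip{w}{\Phi}=M$, then
\[
\ip{w}{(\Phi+g)-Rx}\approx0,
\]
which is a single hyperplane. We cannot write $M$ in the clear, since linear regression would then reveal the
equation. So $\Phi$ has to be an \emph{encryption} of $M$, in a cipher whose decryption is a real inner product with
the key $w$. Such a cipher cannot be both secure and always correct, because of Gaussian elimination. It can be
correct with probability $1-o(1)$, and its failures are the outliers of our target.

The carry itself depends on $w$, because $w$ multiplies the cents as well as the dollars. The key must therefore
encrypt a function of itself, and this is where circular security enters.

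Finally, the dollars have visible structure, which the learner can exploit and an ellipsoid cannot. This is worth
$O(N\log d)$ bits of volume to the learner, while the hidden equation is worth $L$ bits to the ellipsoid. We will
have $N=d^{o(1)}$ and $L=d^{\Omega(1)}$.

\section{On Decryption by a Real Linear Form}
\label{sec:linear}

Lattice-based ciphers decrypt by computing an inner product modulo $q$ and rounding it. The following lemma turns
this into an exact inner product over the integers, at the price of a small probability of failure. For our
parameters, the new dimension is far smaller than the number of keys.

\begin{lemma}[Linearization]
\label{lem:linear}
Let $k,q\ge2$ and $u\ge1$ be integers, and let $\Dec:\Z_q\to\{0,1\}$ be any function. Put
$\ell=\lceil\log q\rceil$ and $B=(16\ell k^2)^{4\ell u}$. There are an integer $N\le B$, a map
$w:\{0,1\}^k\to\Z^N\setminus\{0\}$ with $\|w(s)\|_1\le B$, and a randomized map $\phi:\Z_q^k\to\{0,1\}^N$, such that
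for every $s\in\{0,1\}^k$ and $c\in\Z_q^k$,
\[
\Pr\big\{\ip{w(s)}{\phi(c)}\ne\Dec(\ip{s}{c}\bmod q)\big\}\le4\ell e^{-2u^2/k}.
\]
Both maps are computable in time $B^{O(1)}$, given uniform random elements of $\Z_q$.
\end{lemma}

The proof is in Appendix~\ref{app:linear}. We say that $c$ \emph{decrypts} under $s$ to the bit
$\Dec(\ip{s}{c}\bmod q)$. Since the new decryption is linear, it extends from bits to integers.

\begin{definition}[Digits and Packing]
Let $m=\lceil8\log d\rceil$. The \emph{digits} of an integer $M\in[-2^m,2^m)$ are the unique bits
$\mu_0,\dots,\mu_m$ with $M=\sum_{j<m}2^j\mu_j-2^m\mu_m$. The \emph{packing} of $c_0,\dots,c_m\in\Z_q^k$ is the
random vector
\[
\Phi=\sum_{j<m}2^j\phi(c_j)-2^m\phi(c_m)\in\Z^N .
\]
\end{definition}

Packing does not use the key, and $\|\Phi\|_\infty\le2^m\le2d^8$. If $c_0,\dots,c_m$ decrypt under $s$ to the digits
of $M$, then by a union bound
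\begin{equation}
\label{eq:pack}
\Pr\{\ip{w(s)}{\Phi}\ne M\}\le4\ell(m+1)e^{-2u^2/k}.
\end{equation}

\section{The Efficient Learner: Assumptions, Construction and Bounds}
\label{sec:main}

\subsection{Assumptions}

Let $L=L(n)$ be an integer with $n^{\varepsilon}\le L\le n$, for some fixed $\varepsilon>0$. Let $\chi$ be the
discrete Gaussian distribution on $\Z$ of width $n$, conditioned on $[-n^2,n^2]$.

\begin{assumption}[LWE with Modulus $2^L$]
\label{as:lwe}
Draw $v\sim\chi^n$. Polynomially many independent samples $(a,\ \ip{v}{a}+e\bmod2^L)$, with $a$ uniform in
$\Z_{2^L}^n$ and $e\sim\chi$, cannot be distinguished from uniform samples by circuits of size $n^{O(1)}$, except
with advantage $n^{-\omega(1)}$.
\end{assumption}

This is the problem of Regev (2009), in the short-secret form of Applebaum, Cash, Peikert and Sahai (2009). It is
supported by quantum reductions from worst-case lattice problems with approximation factor $2^Ln^{O(1)}$ (Regev,
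2009; Peikert, Regev and Stephens-Davidowitz, 2017). The usual choice is $L=\lceil n^\varepsilon\rceil$. We will also
consider the stronger choice $L=\lceil n/\log^2n\rceil$, which is still beyond known polynomial-time lattice
reduction.

\begin{definition}[Circular Homomorphic Scheme]
Such a scheme has a modulus $q=k^{O(1)}$, a function $\Dec:\Z_q\to\{0,1\}$, and three polynomial-time algorithms.
\begin{enumerate}
\item Key generation outputs a secret key $s\in\{0,1\}^k$ and a public key $pk$. The public key includes encryptions
of the $k$ bits of $s$.
\item $\Enc$ encrypts a bit using $pk$. Strings are encrypted bit by bit.
\item $\Eval$ receives $pk$, a Boolean circuit of any size, and encryptions of the circuit's input bits. It returns a
vector $c\in\Z_q^k$ that decrypts under $s$ to the circuit's output.
\end{enumerate}
\end{definition}

\begin{assumption}[Sub-exponential Circular Security]
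\label{as:fhe}
There are a circular homomorphic scheme and a constant $\kappa\in(0,\frac12)$ such that, for large $k$, no circuit of
size $2^{k^{1/2+\kappa}}$ distinguishes $(pk,\Enc(0))$ from $(pk,\Enc(1))$ with advantage greater than
$2^{-k^{1/2+\kappa}}$.
\end{assumption}

The scheme of Gentry, Sahai and Waters (2013), with bounded errors and bootstrapped at polynomial modulus as in
Brakerski and Vaikuntanathan (2014), has the required form. One writes the secret in binary and keeps the single
ciphertext vector that decryption reads. The best known attacks on it take time $2^{\Omega(k/\log k)}$. Its security
in the presence of the encrypted key is a standard conjecture, but is not known to follow from LWE; see Micciancio and
Vaikuntanathan (2024).

\subsection{The Target and the Attacking Distribution}

Given $d$, set
\[
k=\big\lceil(\log d)^{2/(1+\kappa)}\big\rceil,\qquad
u=\big\lceil k^{1/2+\kappa/4}\big\rceil,\qquad
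J=\big\lceil2^{k^{\kappa/4}}\big\rceil .
\]
Take $N,B,w,\phi$ from Lemma~\ref{lem:linear}, applied to the scheme of Assumption~\ref{as:fhe}. We have
$\log d=\Theta(k^{1/2+\kappa/2})$ and $\log B=O(k^{1/2+\kappa/4}\log^2k)$. Hence
\begin{equation}
\label{eq:params}
N\le B=d^{o(1)},\qquad 2^{(\log d)^{\kappa/4}}\le J=d^{o(1)},\qquad 2^{k^{1/2+\kappa}}=d^{\omega(1)} .
\end{equation}
Put $n=d-JN\ge d/2$ and $L=L(n)$. We write points of $\R^d$ as $(x,y_1,\dots,y_J)$, with $x\in\R^n$ and
$y_i\in\R^N$. Each block $y_i$ will carry one hidden equation. Let $V$ be the volume of the ball of radius $n^2$ in
$\R^n$.

\paragraph{Setup.} Generate $(s,pk)$. Independently, draw $R=(R_1,\dots,R_J)$, where each $R_i$ is an $N\times n$
matrix with independent entries from $\chi$. Let $\hat R$ be an encryption of a fixed-length binary encoding of $R$.

\paragraph{Records.} A \emph{record} is a tuple $(a,b_1,\dots,b_J)$, where $a$ has $n$ entries, each $b_i$ has $N$
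entries, and all entries lie in $\{0,\dots,2^L-1\}$. A \emph{blank} record is uniformly distributed. In a
\emph{planted} record, $a$ is uniform and $b_i=R_ia+e_i\bmod2^L$, with independent $e_i\sim\chi^N$.

\medskip
The following procedure turns a record into a point. It uses $pk$ and $\hat R$, but neither $s$ nor $R$.
\begin{enumerate}
\item Draw $z$ uniformly from the ball of radius $n^2$ about the origin of $\R^n$. Set
$\bar x=\lfloor z\rfloor+2^{-L}a$ and $g_i=2^{-L}b_i$.
\item For each $i$, consider the following functions of $(s,R)$, in which $\bar x$ and $g_i$ are constants:
\[
G_i=\mathrm{round}(R_i\bar x-g_i)\in\Z^N,\qquad M_i=\ip{w(s)}{G_i}.
\]
Here rounding is entrywise, to the nearest integer. For each digit of $M_i$, build a circuit that computes it from
$(s,R)$. Apply $\Eval$ to this circuit, the encrypted key and $\hat R$. Call the results $c_{i0},\dots,c_{im}$.
\item Let $\Phi_i$ be the packing of $c_{i0},\dots,c_{im}$.
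\item Draw $(\xi_0,\xi_1,\dots,\xi_J)$ uniformly from $[0,2^{-L})^d$, and output
\[
x=\bar x+\xi_0,\qquad y_i=\Phi_i+g_i+\xi_i\quad(1\le i\le J).
\]
\end{enumerate}

The entries of $R_i$ are at most $n^2$ in absolute value, and those of $\bar x$ are at most $n^2+1$. Therefore
$\|G_i\|_\infty\le d^6$ and $|M_i|\le Bd^6<2^m$, so the digits in Step~2 are well defined. By~\eqref{eq:params} the
circuits have size $d^{O(1)}$. Hence the procedure produces any polynomial number of digits of its output in
polynomial time. (With fair coins, $\lfloor z\rfloor$ and uniform elements of $\Z_q$ can be sampled to within total
variation $2^{-d}$. This affects the reductions below only negligibly.)

\begin{definition}[The Hard Pair]
Given the setup, $P$ is the distribution of the output on a planted record, and $Q$ is the distribution of the output
on a blank record.
\end{definition}

Both distributions are absolutely continuous, because of Step~4, and are supported in $[-d^9,d^9]^d$.

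\subsection{Analysis of the Game}

We first show that $Q$ is spread out and that $P$ is not.

\begin{lemma}
\label{lem:density}
For every outcome of the setup, $Q\in\cQ_V$.
\end{lemma}
\begin{proof}
The output is $\Gamma+F$, where $\Gamma=(\lfloor z\rfloor,\Phi_1,\dots,\Phi_J)\in\Z^d$ and
$F=2^{-L}(a,b_1,\dots,b_J)+\xi$. For a blank record, $F$ is uniform on $C=[0,1)^d$ and independent of $z$. For
$\gamma\in\Z^d$, let $\gamma_0$ denote its first $n$ entries, so that $\Pr\{\lfloor z\rfloor=\gamma_0\}\le1/V$. Then
for any Borel set $S$,
\[
Q(S)\le\sum_{\gamma\in\Z^d}\Pr\{\lfloor z\rfloor=\gamma_0,\ \gamma+F\in S\}
\le\frac1V\sum_{\gamma\in\Z^d}\lambda\big(S\cap(\gamma+C)\big)=\frac{\lambda(S)}V. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:ellipsoid}
For every outcome of the setup there is an ellipsoid $E$, of condition number at most $2^{2L}$, with
$P(E)\ge1-1/J$ and $\lambda(E)\le2^{-JL/2}V$.
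\end{lemma}
\begin{proof}
Write $w=w(s)$, and pass to the coordinates $(x,Z_1,\dots,Z_J)$, where $Z_i=y_i-R_ix$. This linear change of
variables preserves volume. Let $Z_i^{\parallel}=\ip{w}{Z_i}/|w|$, and let $Z_i^{\perp}$ be the projection of $Z_i$
orthogonal to $w$.

For a planted record, $R_i\bar x-g_i=R_i\lfloor z\rfloor+2^{-L}(R_ia-b_i)$ is an integer vector minus $2^{-L}e_i$.
Since $2^{-L}n^2<\frac12$, this integer vector is $G_i$. Consequently,
\[
Z_i=\Phi_i-G_i+\theta_i,\qquad\text{where }\ \theta_i=2^{-L}e_i+\xi_i-R_i\xi_0 .
\]
Put $\tau=d^42^{-L}$, $H=d^9$ and $\sigma=n^2+\sqrt n$. We always have
\[
|\theta_i|\le\sqrt N\,(n^2+1+n^3)\,2^{-L}\le\tau,\qquad
|Z_i|\le\sqrt N\,(2d^8+d^6)+\tau\le H,\qquad |x|\le\sigma .
\]

The ciphertexts $c_{i0},\dots,c_{im}$ decrypt to the digits of $M_i=\ip{w}{G_i}$. By~\eqref{eq:pack}, the equalities
$\ip{w}{\Phi_i}=\ip{w}{G_i}$ hold for all $i$, except with probability at most
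\[
4\ell J(m+1)e^{-2k^{\kappa/2}}\le1/J .
\]
Here we used $\log J\le k^{\kappa/4}+1$ and $\ell,m=O(k)$. When these equalities hold,
$|Z_i^\parallel|\le|\theta_i|\le\tau$ for all $i$. The point then lies in the ellipsoid
\[
E=\left\{\frac{|x|^2}{\sigma^2}+\frac1{2Jn}\sum_{i=1}^J
\left(\frac{|Z_i^\perp|^2}{H^2}+\frac{|Z_i^\parallel|^2}{\tau^2}\right)\le1+\frac1n\right\}.
\]

Since $2J(n+1)\le d^2$, every point of $E$ has $|x|\le\sigma\sqrt{1+1/n}$, $|Z_i^\perp|\le dH$ and
$|Z_i^\parallel|\le d\tau$. Therefore
\[
\lambda(E)\le V\,(1+n^{-3/2})^n(1+1/n)^{n/2}\,(2dH)^{J(N-1)}(2d\tau)^J
\le3V\,(2d^{10})^{JN}\,2^{-JL}.
\]
As $N\log d=d^{o(1)}$ and $L\ge(d/2)^\varepsilon$, this is at most $2^{-JL/2}V$.

In the new coordinates, the condition number of $E$ is at most $2^Ld^{O(1)}$. The change of variables and its inverse
have operator norm $d^{O(1)}$. So in the original coordinates the condition number is at most
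$2^Ld^{O(1)}\le2^{2L}$.
\end{proof}

Next we show that no efficient observer can see the difference. Let $Q^\circ$ be defined like $Q$, but with $\hat R$
replaced by an encryption of the all-zero string. Like $P$ and $Q$, it is a random distribution, determined by the
setup.

\begin{lemma}
\label{lem:hybrid}
Let $t=d^{O(1)}$. Under Assumptions~\ref{as:lwe} and~\ref{as:fhe}, the outputs of the following two experiments are
indistinguishable.
\begin{description}
\item[Real:] Run the setup once. Output a list of $t$ independent points from $P$ and a list of $t$ independent points
from $Q$.
\item[Ideal:] Run the setup once. Output two lists, each of $t$ independent points from $Q^\circ$.
\end{description}
\end{lemma}
\begin{proof}
Start from the real experiment. Replace the ciphertexts in $\hat R$, one at a time, by encryptions of zero, while still
generating the planted records from $R$. Given $pk$ and a challenge ciphertext, two consecutive experiments can be
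simulated: choose $R$, encrypt the other bits, generate the records and run the procedure. This is possible because $R$
is independent of $(s,pk)$, and because the procedure accesses $s$ only through the encrypted key in $pk$. The
simulation has size $d^{O(1)}$, and there are $d^{O(1)}$ replacements. By Assumption~\ref{as:fhe}
and~\eqref{eq:params}, the total advantage of any polynomial-size distinguisher is negligible.

Now $R$ is used only to generate the $t$ planted records. Each of its $JN$ rows is an independent secret from $\chi^n$,
and governs one entry of $(b_1,\dots,b_J)$ in each such record. For one row at a time, replace these entries by uniform
ones. Two consecutive experiments can be simulated from $t$ challenge samples of Assumption~\ref{as:lwe}, by choosing
the other rows and the keys ourselves. Since $n\ge d/2$, the total advantage is again negligible. At the end all records
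are blank, which is the ideal experiment.
\end{proof}

\begin{theorem}[Efficient Learners Cannot Beat a Coin]
\label{thm:main}
Suppose that Assumptions~\ref{as:lwe} and~\ref{as:fhe} hold. For large $d$, the random pair $(P,Q)$ has the following
properties, where $J\ge2^{(\log d)^{\kappa/4}}$ and $L=L(n)$ with $d/2\le n\le d$.
\begin{enumerate}
\item[(i)] Always, $Q\in\cQ_V$, and some ellipsoid $E$ of condition number at most $2^{2L}$ has $P(E)\ge1-1/J$ and
$\lambda(E)\le2^{-JL/2}V$. Accepting exactly $E$ is thus $(1/J)$-valid, and has type II error at most $2^{-JL/2}$
against all of $\cQ_V$.
\item[(ii)] Let $A>0$ be a constant, and let $r$ be the output of any efficient learner trained on $P$. Except with
negligible probability over the setup, the sample and the learner's coins,
\[
|\rho(r,P)-\rho(r,Q)|\le d^{-A}.
\]
On this event, if $r$ is $\delta$-valid, then its type II error against $Q$ is at least $1-\delta-d^{-A}$, and
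$\vol(r)\ge(1-\delta-d^{-A})V$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemmas~\ref{lem:density} and~\ref{lem:ellipsoid} and from~\eqref{eq:volume}.

For part (ii), apply the following test to the two lists of Lemma~\ref{lem:hybrid}, with $t$ a sufficiently large
polynomial. Train the learner on the beginning of the first list. Run the resulting classifier on
$\lceil d^{2A+1}\rceil$ unused points from each list. Output $1$ if the two empirical rejection rates differ by more than
$d^{-A}/2$. The test has polynomial size.

Condition on the setup and on $r$. By Hoeffding's inequality, both empirical rates are within $d^{-A}/4$ of their
expectations, except with probability $4e^{-d/8}$. In the ideal experiment both expectations equal $\rho(r,Q^\circ)$, so
the test outputs $1$ with probability at most $4e^{-d/8}$. In the real experiment it outputs $1$ with probability at
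least
\[
\Pr\{|\rho(r,P)-\rho(r,Q)|>d^{-A}\}-4e^{-d/8}.
\]
By Lemma~\ref{lem:hybrid}, the probability in this expression is negligible. The bound on the type II error follows at
once, and the bound on $\vol(r)$ follows from~\eqref{eq:volume}.
\end{proof}

\begin{corollary}[Hardness of Minimum Volume Estimation]
\label{cor:volume}
Suppose that Assumptions~\ref{as:lwe} and~\ref{as:fhe} hold. Fix an efficient learner and a constant $A>0$. For all large
$d$ there are a target $P$ and an ellipsoid $E$ with $P(E)\ge1-1/J$ such that, with probability at least $1-1/d$, the
learner's output $r$ either accepts $P$ at a rate below $d^{-A}$, or satisfies
\[
\vol(r)\ge2^{JL/3}\,\lambda(E).
\]
This inequality has the following consequences.
\begin{enumerate}
\item[(a)] $\vol(r)/\lambda(E)\ge2^{d^\varepsilon}$, and $\vol(r)/\lambda(E)\ge\beta^{J/6}$, where $\beta$ is the
condition number of $E$.
\item[(b)] If $L=\lceil n/\log^2n\rceil$, then every convex body in $\R^d$ has an affine image $K$ with $P(K)\ge1-1/J$ and
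\[
\big(\vol(r)/\lambda(K)\big)^{1/d}\ge2^{J/(8\log^2d)}=d^{\omega(1)}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $A+1$ in place of $A$. By averaging, fix a setup for which the exceptional probability
is at most $1/d$. Outside the exceptional event, if $1-\rho(r,P)\ge d^{-A}$, then
\[
\vol(r)\ge\tfrac12d^{-A}V\ge\tfrac12d^{-A}2^{JL/2}\lambda(E)\ge2^{JL/3}\lambda(E).
\]
Part (a) follows from $J\to\infty$, $L\ge(d/2)^\varepsilon$ and $\beta\le2^{2L}$.

By John's theorem, every convex body contains an ellipsoid whose dilation by $d$ about its center contains the body.
Mapping this ellipsoid onto $E$ gives an affine image $K\supseteq E$ with $\lambda(K)\le d^d\lambda(E)$. In part (b) we have
$JL/3\ge Jd/(6\log^2d)$. The claim follows because $J$ exceeds every fixed power of $\log d$.
\end{proof}

\subsection{Discussion}

The adversary in Theorem~\ref{thm:main} is weak in every other respect. It does not look at the learner's strategy, and it
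samples $Q$ in polynomial time from $pk$ and $\hat R$. It is also far from the target. Applying the data processing
inequality to the event $E$ gives $D(Q\|P)\ge(1-o(1))\log J-1$, so $Q$ eventually meets any fixed KL-divergence constraint.
El-Yaniv and Nisenson (2010) found that, under such a constraint, soft rejection functions can do much better than hard
ones when $P$ is known. Theorem~\ref{thm:main} covers soft functions as well, so on these targets randomization does not help
an efficient learner.

The proof uses the lower bound on $L$ only through $N\log d=o(L)$, apart from the figure $2^{d^\varepsilon}$ in
Corollary~\ref{cor:volume}(a). This condition already holds for $L=\lceil2^{(\log n)^{1-\kappa/4}}\rceil$. So
Theorem~\ref{thm:main} also holds with LWE at that modulus, and the condition number is then $2^{d^{o(1)}}$.

\section{An Unconditional Bound in the Statistical Query Setting}
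\label{sec:sq}

A \emph{statistical query learner} (Kearns, 1998) does not see individual examples. It adaptively submits measurable
functions $\psi:\R^d\to[0,1]$, and an oracle returns $\E_P\psi$ up to an additive error called the \emph{tolerance}. The
learner must succeed for every such oracle. We place no limit on its running time, and allow it to output any measurable
rejection function. In this model no assumption is needed, and the slab can be replaced by a hyperplane.

Let $k=\lfloor c_1\log^2d/(\log\log d)^3\rfloor$ and $u=\lceil\sqrt{k\ln k}\,\rceil$. Apply Lemma~\ref{lem:linear} with
$q=2$ and with $\Dec$ the identity. Then $\log B=O(\sqrt k\log^{3/2}k)$, and we choose the constant $c_1>0$ small enough that
$B\le d/2$. Put $n=d-N-1$.

The secret consists of a uniform $s\in\{0,1\}^{k-1}$ and an independent standard Gaussian vector $v\in\R^n$, conditioned on
$\|v\|_\infty\le n$. Let $w=w((s,1))$. A point of $P$ is drawn as follows.
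\begin{enumerate}
\item Draw $x$ uniformly from $[-\frac12,\frac12]^n$ and $g$ uniformly from $[0,1)^N$.
\item Write $\ip{v}{x}+\ip{w}{g}=M+y$, with $M\in\Z$ and $y\in[0,1)$. Note that $|M|\le d^2<2^m$.
\item For each digit $\mu_j$ of $M$, draw $a_j$ uniformly from $\{0,1\}^{k-1}$ and set
$c_j=(a_j,\ \ip{a_j}{s}+\mu_j\bmod2)$. This decrypts to $\mu_j$ under the key $(s,1)$.
\item Let $\Phi$ be the packing of $c_0,\dots,c_m$, and output $(x,\ g-\Phi,\ y)$.
\end{enumerate}
Let $Q$ be the distribution of the output of Step~4 when $x,g,y,c_0,\dots,c_m$ are all independent and uniform on their
ranges. It does not depend on the secret. The following lemma is proved in Appendix~\ref{app:sq}.

\begin{lemma}
\label{lem:pair}
Draw the secret, and then draw two independent points from $P$. The joint distribution of the two points is within total
variation $2^{-k/3}$ of $Q\times Q$.
\end{lemma}

\begin{theorem}[No Finite Factor with Statistical Queries]
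\label{thm:sq}
Let $T=2^{k/15}=d^{\Omega(\log d/(\log\log d)^3)}$. For large $d$, the following hold.
\begin{enumerate}
\item[(i)] $Q\in\cQ_1$. For every secret, $P$ has bounded support and gives mass at least $1-1/\log d$ to a hyperplane. Hence
there are ellipsoids of arbitrarily small volume with at least that mass.
\item[(ii)] There is an oracle of tolerance $1/T$ against which every learner that makes at most $T$ queries outputs, with
probability at least $1-1/T$ over the secret and its own coins, a function $r$ with $|\rho(r,P)-\rho(r,Q)|\le1/T$. If such an
$r$ is $\delta$-valid, then $\vol(r)\ge1-\delta-1/T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Conditionally on $\Phi$, a point of $Q$ is uniform on a unit cube, so $Q\in\cQ_1$. Under $P$, by~\eqref{eq:pack}, we have
$\ip{w}{\Phi}=M$ except with probability $4(m+1)/k^2\le1/\log d$. When $\ip{w}{\Phi}=M$,
\[
y=\ip{v}{x}+\ip{w}{g-\Phi},
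\]
which is a fixed nontrivial linear equation in the output. This proves (i).

Fix a measurable $\psi:\R^d\to[0,1]$ and put $\bar\psi=\psi-\E_Q\psi$. Let $X,X'$ be the two points of Lemma~\ref{lem:pair}.
The product $\bar\psi(X)\bar\psi(X')$ lies in $[-1,1]$ and has mean zero under $Q\times Q$. Taking expectations over the
secret,
\[
\E\big[(\E_P\psi-\E_Q\psi)^2\big]=\E\big[\bar\psi(X)\bar\psi(X')\big]\le2\cdot2^{-k/3}.
\]
By Markov's inequality, $|\E_P\psi-\E_Q\psi|>1/T$ with probability at most $2T^22^{-k/3}$.

Let the oracle answer $\E_Q\psi$ whenever this is within tolerance, and $\E_P\psi$ otherwise. Fix the learner's coins, and
consider the run in which every answer is $\E_Q\psi$. Its queries and its output $r$ form a list of at most $T+1$ functions
that do not depend on the secret. Except with probability $2(T+1)T^22^{-k/3}\le1/T$, each of them has expectations under $P$
and $Q$ that differ by at most $1/T$. In that case the actual run coincides with this one, and
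$|\rho(r,P)-\rho(r,Q)|\le1/T$. The last claim follows from~\eqref{eq:volume} with $V=1$.
\end{proof}

\section{Concluding Remarks}

Against an adversary of bounded density, the best hard strategy is to accept a set of minimum volume, and a polynomial sample
suffices to do as well as any ellipsoid. Under Assumptions~\ref{as:lwe} and~\ref{as:fhe}, no efficient learner comes close,
whatever classifier it uses and even if it gives up almost all of the target. Efficient distribution-free guarantees must
therefore restrict the competing sets, for instance through their condition number. This applies to any efficient reduction
to two-class classification as well.

Several questions remain. We do not know how to prove Theorem~\ref{thm:main} from LWE alone. Circular security enters because
the weights that decrypt the carry also contribute to it, and it would be interesting to know whether some such assumption is
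necessary. Our cryptographic factor is at most $2^{d^{1+o(1)}}$, while Theorem~\ref{thm:sq} suggests that no finite factor is
achievable. The statistical query bound is quasi-polynomial, and we do not know whether the true complexity is much higher.
Finally, our targets have super-polynomial condition number, and we have not located the smallest condition number at which
the problem becomes hard.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Ajtai, M., \& Dwork, C. (1997). A public-key cryptosystem with worst-case/average-case equivalence. \emph{STOC}.
\item Alman, J., \& Williams, R. (2015). Probabilistic polynomials and Hamming nearest neighbors. \emph{FOCS}.
\item Applebaum, B., Cash, D., Peikert, C., \& Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}.
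\item Barak, B., Haitner, I., Hofheinz, D., \& Ishai, Y. (2010). Bounded key-dependent message security. \emph{EUROCRYPT}.
\item Brakerski, Z., D\"ottling, N., Garg, S., \& Malavolta, G. (2020). Candidate iO from homomorphic encryption schemes. \emph{EUROCRYPT}.
\item Brakerski, Z., \& Vaikuntanathan, V. (2014). Lattice-based FHE as secure as PKE. \emph{ITCS}.
\item Bruna, J., Regev, O., Song, M. J., \& Tang, Y. (2021). Continuous LWE. \emph{STOC}.
\item Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. \emph{STOC}.
\item Diakonikolas, I., \& Kane, D. M. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{COLT}.
\item Diakonikolas, I., Kane, D. M., Manurangsi, P., \& Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}.
\item Diakonikolas, I., Kane, D. M., \& Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
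\item El-Yaniv, R., \& Nisenson, M. (2010). On the foundations of adversarial single-class classification. arXiv:1010.4466.
\item Gao, C., Shan, L., Srinivas, V., \& Vijayaraghavan, A. (2025a). Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.
\item Gao, C., Shan, L., Srinivas, V., \& Vijayaraghavan, A. (2025b). Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.
\item Gentry, C. (2009). Fully homomorphic encryption using ideal lattices. \emph{STOC}.
\item Gentry, C., Sahai, A., \& Waters, B. (2013). Homomorphic encryption from learning with errors: Conceptually-simpler, asymptotically-faster, attribute-based. \emph{CRYPTO}.
\item Hardt, M., \& Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. \emph{COLT}.
\item H{\aa}stad, J., Impagliazzo, R., Levin, L. A., \& Luby, M. (1999). A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28(4).
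\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6).
\item Kearns, M., \& Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. \emph{Journal of the ACM}, 41(1).
\item Micciancio, D., \& Vaikuntanathan, V. (2024). SoK: Learning with errors, circular security, and fully homomorphic encryption. \emph{PKC}.
\item Peikert, C., Regev, O., \& Stephens-Davidowitz, N. (2017). Pseudorandomness of ring-LWE for any ring and modulus. \emph{STOC}.
\item Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 56(6).
\item Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. \emph{Mathematical Statistics and Applications}, Vol.~B.
\item Sch\"olkopf, B., Platt, J. C., Shawe-Taylor, J., Smola, A. J., \& Williamson, R. C. (2001). Estimating the support of a high-dimensional distribution. \emph{Neural Computation}, 13(7).
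\item Scott, C., \& Nowak, R. (2006). Learning minimum volume sets. \emph{Journal of Machine Learning Research}, 7.
\item Steinwart, I., Hush, D., \& Scovel, C. (2005). A classification framework for anomaly detection. \emph{Journal of Machine Learning Research}, 6.
\item Tax, D. M. J., \& Duin, R. P. W. (2004). Support vector data description. \emph{Machine Learning}, 54.
\item Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}.
\end{list}}

\appendix

\section{Section 5 Proofs}
\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Given $c$, draw $a$ uniformly from $\Z_q^k$ and put $a'=c-a\bmod q$. Represent the entries of both vectors in
$\{0,\dots,q-1\}$. For $1\le j\le\ell$, let $z^j\in\{0,1\}^k$ consist of the $j$-th least significant bits of the entries of $a$,
and let $z^{\ell+j}$ be the same for $a'$. Put $z=(z^1,\dots,z^{2\ell})$ and $t_j=\ip{s}{z^j}\in\{0,\dots,k\}$. Then
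\[
\Dec(\ip{s}{c}\bmod q)=f(t_1,\dots,t_{2\ell}),\qquad\text{where }\
f(t)=\Dec\Big(\sum_{j=1}^{\ell}2^{j-1}(t_j+t_{\ell+j})\bmod q\Big).
\]

Each of $a$ and $a'$ is uniform on its own. So for each $j$ the entries of $z^j$ are independent, and $\E t_j$ does not depend on
$c$. Let $I_j$ be the set of integers in $[0,k]$ within distance $u$ of $\E t_j$. It is a nonempty interval of at most $2u+1$
integers. By Hoeffding's inequality and a union bound, $t_j\in I_j$ for all $j$, except with probability $4\ell e^{-2u^2/k}$.

For an interval $I=\{i_0,\dots,i_1\}$ and $i\in I$, the Lagrange basis polynomial is
\[
\Lambda_{I,i}(t)=\prod_{i'\in I\setminus\{i\}}\frac{t-i'}{i-i'}=\binom{t-i_0}{i-i_0}\binom{i_1-t}{i_1-i}.
\]
The second form shows that it takes integer values at all integers. For $I=I_j$, the first form shows that it has degree at most
$2u$, and absolute value at most $k^{2u}$ on $[0,k]$. Define
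\[
p_s(z)=\sum_{\iota\in I_1\times\dots\times I_{2\ell}}f(\iota)\prod_{j=1}^{2\ell}\Lambda_{I_j,\iota_j}\big(\ip{s}{z^j}\big).
\]
This polynomial does not depend on $c$, and it equals $f(t_1,\dots,t_{2\ell})$ whenever $t_j\in I_j$ for all $j$. Its degree is at
most $\Delta=4\ell u$. On $\{0,1\}^{2\ell k}$ it takes integer values of absolute value at most
$(2u+1)^{2\ell}k^{\Delta}\le(2k)^{\Delta}$.

On the cube, write $p_s(z)=\sum_{|S|\le\Delta}w_S\prod_{i\in S}z_i$, where $S$ ranges over sets of coordinates of $z$. By M\"obius
inversion,
\[
w_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,p_s(\mathbf 1_{S'}).
\]
Hence $w_S$ is an integer with $|w_S|\le(4k)^{\Delta}$. There are at most $(2\ell k+1)^{\Delta}$ such sets $S$.

Let $\phi(c)$ be the vector of the monomials $\prod_{i\in S}z_i$, followed by one extra entry equal to $0$. Let $w(s)$ be the vector
of the coefficients $w_S$, followed by one extra entry equal to $1$. Then $w(s)\ne0$ and $\ip{w(s)}{\phi(c)}=p_s(z)$. Both $N$ and
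$\|w(s)\|_1$ are at most $1+(12\ell k^2)^{\Delta}\le B$. The displayed formulas compute both maps in time $B^{O(1)}$.
\end{proof}

\section{Section 7 Proofs}
\label{app:sq}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
We mark the variables of the second point with primes, and put $W=(x,g,y,x',g',y')$. Step~4 does not use the secret. It therefore
suffices to show that $W$ and the $h=2(m+1)$ ciphertexts are jointly within $2^{-k/3}$ of uniform.

We first show that $(s,W)$ is within $e^{-\Omega(d)}$ of uniform. Removing the conditioning on $v$ changes its distribution by at
most $2ne^{-n^2/2}$, so for this step we may take $v$ to be standard Gaussian. Given $(s,x,g,x',g')$, the pair
$(\ip{v}{x},\ip{v}{x'})$ is Gaussian, and its covariance is the Gram matrix of $x$ and $x'$. This matrix has expectation $(n/12)I$.
By Hoeffding's inequality, except with probability $e^{-\Omega(n)}$, each of its entries is within $n/48$ of its expectation. Its
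eigenvalues are then at least $n/24$. The pair $(y,y')$ is a translate of this Gaussian, reduced modulo $1$. Its Fourier coefficient
at $\nu\in\Z^2$ has modulus at most $e^{-\pi^2n|\nu|^2/12}$. Summing over $\nu\ne0$, its density differs from $1$ by
$e^{-\Omega(n)}$. Since $n\ge d/2-1$, the claim follows.

Let $\mu\in\{0,1\}^h$ be the string of digits of $M$ and $M'$. We can realize its conditional distribution given $(s,W)$ as
$\mu=F(s,W,\omega)$, for a measurable $F$ and an independent uniform $\omega\in[0,1]$. Together, the ciphertexts are
\[
\big(U,\ Us+F(s,W,\omega)\bmod2\big),
\]
where $U$ is a uniform binary $h\times(k-1)$ matrix, independent of $(s,W,\omega)$. At a cost of $e^{-\Omega(d)}$ in total variation,
replace $(s,W)$ by an exactly uniform pair, keeping the same $F$. Now fix $W$ and $\omega$; the key $s$ is still uniform.

We use the leftover hash lemma (H{\aa}stad et al., 1999), in the following form. Suppose that a random function into $\{0,1\}^h$ maps
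any two distinct inputs to the same value with probability at most $2^{-h}$. Then its seed, together with its value on an independent
uniform $(k-1)$-bit input, is within $2^{(h-k+1)/2}$ of the seed together with a uniform string.

The function $s\mapsto Us+F(s,W,\omega)\bmod2$, with seed $U$, qualifies, because $U(s-\tilde s)\bmod2$ is uniform whenever
$s\ne\tilde s$. The total distance is therefore at most $e^{-\Omega(d)}+2^{(h-k+1)/2}$. Since $h=O(\log d)=o(k)$ and $k=o(d)$, this is
at most $2^{-k/3}$.
\end{proof}

\end{document}
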